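\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pih}{\hat{\pi}_{0,BH}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Limit and Rate of the BH Estimator of the Null Proportion Under Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent p-values from a mixture model, the lowest slope (BH) estimator of the proportion $\pi_0$ of true null hypotheses tends to $1$ rather than to $\pi_0$. Under dependence, \citet{das} examined this by simulation. We prove it for Gaussian test statistics whose average absolute correlation $\rb_n$ tends to zero, however slowly, and for strongly mixing sequences. Common factors may be added in both cases, and logarithmic decay of the dependence gives almost sure convergence. For Gaussian means bounded by $\mu$, the worst-case expected distance from $1$ is $\exp\{-(1+o(1))(\log\log(1/\rb_n))^2/(2\mu^2)\}$. In contrast, neither ergodicity nor pairwise independence forces the limit $1$. The main tool is a lower bound on the largest gap between correlated normal variables, derived from Bang's argument for the plank problem.
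\end{abstract}

\section{Introduction}
The step-up procedure of \citet{bh95} is conservative by the factor $\pi_0$, the proportion of true null hypotheses. Adaptive procedures try to recover this loss by estimating $\pi_0$. \citet{hb90} and \citet{bh00} turned the p-value plot of \citet{ss82} into the lowest slope estimator, which we call the BH estimator and denote by $\pih$. \citet{storey} instead counted the p-values above a fixed threshold. \citet{ln12} studied the conservativeness of such estimators when the threshold is chosen from the data, and \citet{ps16} estimated the identifiable part of the mixing proportion consistently.

The work closest to ours is \citet{das}. Theorems 3.1 and 3.3 there state that $\pih$ is inconsistent for independent, identically distributed p-values, and that it converges to $1$ almost surely for every $0<\pi_0<1$. The simulations of that paper show that the convergence is very slow, and they suggest the same limit under $m$-dependence and block dependence. We know of no proof of this limit under dependence, and of no rate of convergence even under independence.

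Storey's estimator keeps its limit whenever the empirical distribution function converges. For standard normal variables that are jointly Gaussian, this convergence holds exactly when the average absolute correlation $\rb_n$ tends to zero \citep{as15}. The BH estimator is harder to analyse, because it reacts to a single spacing of order $1/n$. Large spacings are well understood for independent samples \citep{pyke,devroye}. The condition $\rb_n\to0$, however, allows correlation matrices whose rank grows arbitrarily slowly, so there may be no joint density and no independent noise to work with.

In this article we show that $\rb_n\to0$ is nevertheless sufficient for $\pih\to1$, and so is strong mixing (Theorem \ref{main}). We find the sharp rate of convergence (Theorem \ref{rate}). We also show that, outside the Gaussian family, convergence of the empirical distribution function is not sufficient (Theorem \ref{fail}).

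The Gaussian proof starts from the sign argument of \citet{bang}. Its interpretation as a volume-preserving piecewise translation appears in \citet{bp26}. What we add is a second moment estimate, which shows that the sets produced by this map at two typical locations are almost independent.

\section{The model and measures of dependence}\label{sec:model}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pb=1-\Phi$ and $\pi_1=1-\pi_0$. We consider
\begin{equation}\label{model}
X_i=\theta_i+Y_i,\qquad P_i=g(T_i),\qquad i=1,\dots,n,
\end{equation}
where $T_i=X_i$ for all $i$ (one-sided tests) or $T_i=|X_i|$ for all $i$ (two-sided tests). The assumptions are as follows.
\begin{itemize}
\item Each $Y_i$ is $N(0,1)$. The vector $Y=(Y_1,\dots,Y_n)$ need not be jointly Gaussian.
\item The vector $\theta$ is independent of $Y$ and has an arbitrary joint law. It carries the signals and any common factors.
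\item The function $g$ maps $\RR$ (or $[0,\infty)$ in the two-sided case) into $[0,1]$. It is strictly decreasing and locally absolutely continuous.
\end{itemize}
The laws of $\theta$ and $Y$ may change with $n$, while $g$ is fixed. Gaussian mean tests correspond to $g=\Pb$ and $g=2\Pb$.

The model also contains \emph{every} sequence of p-values with common distribution function
\begin{equation}\label{mixture}
F(t)=\pi_0t+\pi_1F_1(t),\qquad 0\le t\le1,
\end{equation}
where $\pi_0>0$ and the distribution $F_1$ has no atoms. To see this, take $\theta=0$, $Y_i=\Pb^{-1}(F(P_i))$ and $g=F^{-1}\circ\Pb$. This $g$ is strictly decreasing and Lipschitz.

We use two measures of dependence. With $\rho_{ik}=\EE[Y_iY_k]$, let
\[
\rb_n=\frac1{n^2}\sum_{i,k=1}^n|\rho_{ik}|,\qquad
\alpha_n(m)=\sup|\PP(A\cap B)-\PP(A)\PP(B)|,
\]
where the supremum is over all $k$, all $A\in\sigma(Y_i:i\le k)$ and all $B\in\sigma(Y_i:k+m\le i\le n)$. We call $\delta_n>0$ a \emph{dependence bound} if at least one of the following holds.
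\begin{itemize}
\item[(G)] $Y$ is jointly Gaussian, possibly singular, and $\delta_n\ge\rb_n^{\,1/5}$.
\item[(M)] $\delta_n^2\ge\alpha_n(m)+m/n$ for some integer $m\ge1$.
\end{itemize}
In both cases $\delta_n\ge n^{-1/2}$, and for all Borel sets $A_1,\dots,A_n$,
\begin{equation}\label{var}
\Var\Big(\frac1n\sum_{i=1}^n\one\{Y_i\in A_i\}\Big)\le\delta_n .
\end{equation}
Under (M), separating the pairs with $|i-k|<m$ from the others bounds the variance by $\min(1,\delta_n^2)$. Under (G), we use the inequality of \citet{gebelein}: square integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value.

\section{Inconsistency of the BH estimator under dependence}
Let $n\ge2$, and let $P_{(1)}\le\dots\le P_{(n)}$ be the ordered p-values. The estimator is computed in three steps.
\begin{itemize}
\item Form the slopes $S_i=(1-P_{(i)})/(n+1-i)$.
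\item Let $j$ be the first index $i\ge2$ with $S_i<S_{i-1}$, and let $j=n$ if there is none.
\item Put $\pih=n^{-1}\min(\lfloor 1/S_j+1\rfloor,n)$, with $1/0=\infty$.
\end{itemize}
Our main result is the following.

\begin{tcolorbox}
\begin{theorem}\label{main}
Consider model \eqref{model} with dependence bounds $\delta_n$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\delta_n\to0$ and $\lim_{b\to\infty}\limsup_n n^{-1}\sum_{i\le n}\PP(|\theta_i|>b)=0$. Then
\[
j/n\stackrel{P}{\to}0\qquad\text{and}\qquad\pih\stackrel{P}{\to}1 .
\]
\item Let $\theta$ and $Y$ be the initial segments of two infinite sequences, independent of each other. Suppose that $\sum_{r\ge1}\delta_{2^r}<\infty$ and that
\[
\lim_{b\to\infty}\limsup_n n^{-1}\#\{i\le n:|\theta_i|>b\}=0\quad\text{a.s.}
\]
Then both limits in (a) hold almost surely.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The conditions on $\theta$ only prevent a positive fraction of the statistics from escaping to infinity. Here are some cases covered by the theorem.
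\begin{itemize}
\item \textbf{Mixing p-values.} For any strongly mixing sequence with marginal \eqref{mixture}, stationary or not, $\pih\to1$ in probability. This follows from (M) with $m=\lceil\sqrt n\rceil$. The convergence is almost sure if the mixing coefficients are $O((\log m)^{-2-\eps})$ for some $\eps>0$. This includes all $m$-dependent sequences. The independent case is Theorem 3.3 of \citet{das}.
\item \textbf{Weakly correlated Gaussian tests.} For jointly Gaussian statistics with unit variances and bounded means, $\rb_n\to0$ suffices. For a single infinite sequence, $\rb_n=O((\log n)^{-5-\eps})$ gives almost sure convergence. The same holds for p-values with marginal \eqref{mixture} and a Gaussian copula.
\item \textbf{Strongly correlated Gaussian tests.} Let jointly Gaussian statistics have bounded means, unit variances and covariance $\Sigma_n\succeq\sigma^2R_n$. Here $\sigma>0$ is fixed and $R_n$ is a correlation matrix with $\rb_n\to0$. After division by $\sigma$, the statistics have the law of $\theta+Y$ with $Y\sim N(0,R_n)$ and $\EE\theta_i^2$ bounded, so (a) applies. The choice $R_n=I$, $\sigma^2=0.05$ covers the block model simulated by \citet{das}.
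\item \textbf{Stationary Gaussian noise.} The previous case covers every stationary Gaussian noise whose spectral measure is not purely atomic. Take for $R_n$ the correlation matrix of the continuous part. Then $\rb_n\to0$ by Wiener's lemma.
\end{itemize}

The proof rests on the next theorem, which is proved in the appendix.

\begin{tcolorbox}
\begin{theorem}\label{gap}
Let $\theta$ be deterministic and let $\delta_n$ be a dependence bound. Let $K\ge1$ and $w=K/n$, and let $D\subset\RR$ be compact with Lebesgue measure $\ell\in(0,1]$. Put
\[
\lambda=2K\sup\{\phi(y-\theta_i):\ i\le n,\ \dist(y,D)\le w\},
\]
so that $\lambda\le K$. Then
\[
\PP\Big(D\subseteq\bigcup_{i=1}^n(X_i-w,X_i+w)\Big)\le600\,K^2\ell^{-2}e^{2\lambda}\delta_n .
\]
\end{theorem}
\end{tcolorbox}

To treat one-sided and two-sided tests together, apply this theorem to the $2n$ variables $X_1,-X_1,\dots,X_n,-X_n$, with $2K$ in place of $K$. Doubling leaves $\rb_n$ unchanged, and the new mixing coefficient at lag $2m$ is at most $\alpha_n(m)$. So $\delta_n$ is still a dependence bound, and
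\begin{equation}\label{gapT}
\PP\big(\text{for every }t\in D,\ (t-w,t+w)\text{ contains some }T_i\big)\le2400\,K^2\ell^{-2}e^{2\lambda^*}\delta_n,
\end{equation}
where $\lambda^*=4K\sup\{\phi(y\pm\theta_i):i\le n,\ \dist(y,D)\le w\}\le2K$.

\subsection{Proof of Theorem \ref{main}}
Since $1/S_j\ge n+1-j$, we always have
\begin{equation}\label{basic}
0\le1-\pih\le(j-1)/n .
\end{equation}
So it suffices to study $j$. The definition of the slopes gives
\begin{equation}\label{stop}
S_{i+1}<S_i\iff(n+1-i)(P_{(i+1)}-P_{(i)})>1-P_{(i)} .
\end{equation}
Write $N_n(x)=\#\{i\le n:T_i>x\}$.

\begin{lemma}\label{det}
Let $0\le y<y'$ and $g(y)-g(y')\ge2/n$. If none of $T_1,\dots,T_n$ lies in $(y,y')$ and $\max_{i\le n}T_i\ge y'$, then $j-1\le2N_n(y)$.
\end{lemma}
\begin{proof}
Put $i=N_n(y)\ge1$. The claim is trivial if $i>n/2$. Otherwise $P_{(i)}\le g(y')$ and $P_{(i+1)}\ge g(y)$, so $(n+1-i)(P_{(i+1)}-P_{(i)})>1$. By \eqref{stop}, $j\le i+1$.
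\end{proof}

Fix $b>0$ and put $x=2b$. Since $g$ is strictly decreasing and locally absolutely continuous, $g'<0$ on a subset of $[x+1,x+2]$ of positive measure. This subset is covered by the compact sets
\[
D_q=\{t\in[x+1,x+2]:\ g(t-u)-g(t+u)\ge u/q\ \text{ for all }0<u\le1/q\},\qquad q=1,2,\dots
\]
Fix $q$ such that $D=D_q$ has positive measure, and put $K=4q$. For $n\ge Kq$ and $t\in D$, the interval $(t-K/n,t+K/n)$ lies in $[x,x+3]$, and $g$ drops by at least $4/n$ across it. Let $G_n$ be the event that one of these intervals contains none of $T_1,\dots,T_n$. Conditioning on $\theta$ in \eqref{gapT} gives
\begin{equation}\label{Gn}
\PP(G_n^c)\le C\delta_n,
\end{equation}
where $C$ depends only on $b$ and $g$.

We also need a statistic above the empty interval. If $|\theta_i|\le b'$ for at least half of the indices, then the conditional mean of $n^{-1}\#\{i:X_i>x+3\}$ given $\theta$ is at least $\Pb(x+3+b')/2$. By \eqref{var} and the inequalities of Markov and Chebyshev,
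\begin{equation}\label{max}
\PP\Big(\max_{i\le n}T_i\le x+3\Big)\le\frac2n\sum_{i=1}^n\PP(|\theta_i|>b')+\frac{4\delta_n}{\Pb(x+3+b')^2}.
\end{equation}

\textbf{Part (a).} Letting $n\to\infty$ and then $b'\to\infty$ shows that the left side of \eqref{max} tends to $0$. By \eqref{Gn} and Lemma \ref{det}, with probability tending to one,
\begin{equation}\label{jbound}
\frac{j-1}{n}\le\frac{2N_n(x)}{n}\le\frac2n\#\{i\le n:|\theta_i|>b\}+\frac2n\#\{i\le n:|Y_i|>b\}.
\end{equation}
Hence $\limsup_n\EE[j/n]\le2\limsup_n n^{-1}\sum_i\PP(|\theta_i|>b)+4\Pb(b)$. Now let $b\to\infty$.

\textbf{Part (b).} By \eqref{Gn}, \eqref{var} and the Borel--Cantelli lemma, almost surely $G_{2^r}$ occurs for all large $r$ and $2^{-r}\#\{i\le2^r:|Y_i|>b\}\to2\Pb(b)$. The condition on $\theta$ in (b) implies the one in (a), by the reverse Fatou lemma and dominated convergence. So \eqref{max}, applied along $n=2^r$, shows that almost surely some $T_i$ exceeds $x+3$.

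Let $2^{r-1}<n\le2^r$. The interval provided by $G_{2^r}$ contains none of $T_1,\dots,T_n$, and $g$ drops across it by at least $4/2^r\ge2/n$. Therefore, almost surely, \eqref{jbound} holds for all large $n$, and
\[
\limsup_n j/n\le2\limsup_n n^{-1}\#\{i\le n:|\theta_i|>b\}+8\Pb(b).
\]
Letting $b\to\infty$ through the integers completes the proof. \qed

\subsection{Rate of convergence for Gaussian mean tests}
We now take deterministic means $\theta_i=\mu_i$ with $|\mu_i|\le\mu$, where $\mu>0$ is fixed. The p-values are $P_i=\Pb(X_i)$ or $P_i=2\Pb(|X_i|)$.

\begin{tcolorbox}
\begin{theorem}\label{rate}
\begin{enumerate}[label=(\alph*)]
\item Let $\delta_n\to0$ be dependence bounds, and put $L_n=\log\log(1/\delta_n)$. There is a constant $C=C(\mu)$ such that, for all large $n$,
\[
\EE[1-\pih]\le\exp\Big\{-\frac{L_n^2}{2\mu^2}+CL_n\Big\}.
\]
\item Let $0<\pi_0<1$ and $1/n\le r_n\to0$, and put $L_n=\log\log(1/r_n)$. There are jointly Gaussian one-sided tests with $\rb_n\le r_n$, means in $[0,\mu]$ and null proportion tending to $\pi_0$, such that, with probability tending to one,
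\[
1-\pih\ge\exp\Big\{-\frac{L_n^2}{2\mu^2}-C'L_n\Big\},\qquad C'=C'(\mu,\pi_0).
\]
For $r_n=1/n$, these are independent statistics, of which $\lfloor\pi_1n\rfloor$ are $N(\mu,1)$ and the rest are $N(0,1)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

For $\delta_n=r_n^{1/5}$, the two definitions of $L_n$ differ by $\log5$. So the bounds match, including the constant $1/(2\mu^2)$, at every speed of decay of the correlations. In particular, for the independent statistics in (b),
\begin{equation}\label{indep}
\log(1-\pih)=-\frac{(\log\log n)^2}{2\mu^2}+O_P(\log\log n).
\end{equation}
The iterated logarithm accounts for the slow convergence in Tables 1 and 2 of \citet{das}. There, with $\pi_0=0.5$ and $\mu=2$, the mean of the estimator rises only from $0.76$ to $0.84$ as $n$ grows from $10^4$ to $10^7$.

\subsection{Proof of Theorem \ref{rate}}
Throughout, $n$ is sufficiently large.

\textbf{Part (a).} Put
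\[
x=(L_n-6)/\mu,\qquad D=[x+1/x,\ x+2/x],\qquad K=1/\phi(x+3/x),\qquad w=K/n .
\]
Then $K=\exp\{O(L_n^2)\}=\delta_n^{-o(1)}$. Since $n\ge\delta_n^{-2}$, we have $w\le1/x$. So for $t\in D$ the interval $(t-w,t+w)$ lies in $[x,x+3/x]$, and $g$ drops across it by at least $2w\phi(x+3/x)=2/n$. Moreover,
\[
\lambda^*\le\frac{4\phi(x-\mu)}{\phi(x+3/x)}=4\exp\Big\{\Big(\mu+\frac3x\Big)\Big(x+\frac3{2x}-\frac\mu2\Big)\Big\}\le4e^{\mu x+3}\le\frac14\log\frac1{\delta_n}.
\]
By \eqref{gapT}, one of these intervals is empty, except with probability at most $\delta_n^{1/2-o(1)}$. By \eqref{var},
\[
\PP\Big(\max_iT_i\le x+3/x\Big)\le\delta_n/\Pb(x+3/x+\mu)^2=\delta_n^{1-o(1)} .
\]
Lemma \ref{det} and \eqref{basic} now give
\[
\EE[1-\pih]\le\frac2n\EE N_n(x)+\delta_n^{1/2-o(1)}\le4\Pb(x-\mu)+\delta_n^{1/2-o(1)} .
\]
The first term has the stated form. The second is negligible because $\delta_n=\exp(-e^{L_n})$.

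\medskip
\textbf{Part (b).} Let $b=\lfloor nr_n\rfloor$ and $k=\lfloor\pi_1n/b\rfloor$. Then $k\asymp1/r_n$ and $kb/n\to\pi_1$. Put
\[
x=\frac{\log\log k+2+\mu^2/2+\log(16/\pi_1)}{\mu},\qquad s=\frac1x,\qquad\Delta=\frac sb .
\]
Cut the indices into consecutive blocks of size $b$, the last one possibly shorter. Set $Y_i=Z_l$ on the $l$-th block, where the $Z_l$ are independent $N(0,1)$ variables. Then $\rb_n\le b/n\le r_n$. In each of the first $k$ blocks, let the means be $\mu-a\Delta$ for $a=0,\dots,b-1$. These lie in $[\mu/2,\mu]$. All other means are zero. For $l\le k$, we call $\mu+Z_l$ the \emph{top} of block $l$.

There are $O(k)$ blocks. So, with probability tending to one, all $Z_l$ are at most $\sqrt{2\log k}$, while some top exceeds $\sqrt{2\log k}$. In particular, the largest statistic is then non-null.

\emph{Step 1: the spacings above $x$ are small.} Call a non-null statistic $y$ \emph{linked} if there is a non-null statistic $y'<y$ with $\Pb(y')-\Pb(y)\le1/(2n)$. Fix a non-null block and condition on its top being $z\in[x,\mu+\sqrt{2\log k}]$. Put $h=1/(2n\phi(z-s))$. Two points of $[z-s,\infty)$ within distance $h$ have p-values within $1/(2n)$. We claim that all statistics of the block are linked, except with conditional probability at most $2k^{-2}$.

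\textbf{Case 1:} $h\ge\Delta$. Every statistic of the block is linked to the next one in the block, apart from the lowest, which is $z-s+\Delta$. Another block with top in $[z-s,z-s/2]$ has a statistic in $[z-s,z-s+\Delta)$, and this links the lowest one. Each of the other $k-1$ tops falls in $[z-s,z-s/2]$ with probability at least
\[
\frac s2\,\phi\Big(\sqrt{2\log k}-\frac s2\Big)=\frac{s\,\phi(s/2)}{2k}\,e^{s\sqrt{2\log k}/2}\ge\frac{2\log k}{k-1},
\]
because $s\asymp1/\log\log k$. The claim follows from the independence of the tops.

\textbf{Case 2:} $h<\Delta$. Let $D^{\pm}$ be the union of the intervals $[z\pm a\Delta-h,\ z\pm a\Delta)$ over the integers $0\le a\le b/2$. A block with top in $D^-$ links all the statistics $z-a\Delta$ with $\lfloor b/2\rfloor\le a<b$. A block with top in $D^+$ links those with $0\le a<\lfloor b/2\rfloor$. Each of $D^+$ and $D^-$ lies in $[z-s,z+s]$ and has measure at least $bh/2$. So it receives any given other top with probability at least
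\[
\frac{bh}2\,\phi(z+s-\mu)=\frac b{4n}\,e^{(\mu-2s)(z-\mu/2)}\ge\frac b{4n}\,e^{\mu x-2-\mu^2/2}=\frac{4b\log k}{\pi_1n}\ge\frac{2\log k}{k-1}.
\]
The claim follows again.

By a union bound over the $k$ blocks, with probability tending to one, all non-null statistics in $[x,\infty)$ are linked. Starting at the largest statistic and following the links, we then reach a statistic below $x$. Hence $P_{(n)}>\Pb(x)$, and $P_{(i+1)}-P_{(i)}\le1/(2n)$ whenever $P_{(i)}\le\Pb(x)$. Since $\Pb(x)\le1/2$, \eqref{stop} shows that $S_{i+1}\ge S_i$ for all these $i$. Thus $P_{(j)}=\Pb(\zeta)$ for some $\zeta<x$.

\emph{Step 2: the value of the estimator.} Fix $x_0>0$ such that $\pi_1\Pb(y-\mu/2)\ge8\Pb(y)$ for all $y\ge x_0$. With probability tending to one, the empirical distribution function of $Z_1,\dots,Z_k$ is uniformly within $k^{-1/4}$ of $\Phi$. Also $1/n\le k^{-1/4}\le\Pb(x)$. On this event,
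\[
\frac{N_n(y)}n\ge\frac{\pi_1}2\big(\Pb(y-\mu/2)-k^{-1/4}\big)\ge3\Pb(y)\qquad\text{for all }y\in[x_0,x].
\]
We have $j-1\ge N_n(\zeta)$, and $j/n\to0$ in probability by Theorem \ref{main}. So $\zeta\ge x_0$ with probability tending to one, and then $(j-1)/n\ge3P_{(j)}$. It follows that
\[
\pih\le\frac{1-(j-1)/n}{1-P_{(j)}}+\frac1n\le1-2P_{(j)}+\frac1n\le1-\Pb(x).
\]
Since $x=L_n/\mu+O(1)$, this proves (b). If $r_n=1/n$, then $b=1$, which gives the independent model in the statement. \qed

\subsection{Behaviour of $\pih$ under weaker assumptions}
\citet[Theorem 4.1]{das} treats Storey's estimator for stationary p-values whose empirical distribution function converges. The first two examples below satisfy these assumptions, so the assumptions do not extend to the BH estimator. The third shows that $\rb_n\to0$ cannot be replaced by a small constant bound on $\rb_n$.

\begin{tcolorbox}
\begin{theorem}\label{fail}
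Let $0<\pi_0<1$, $\mu>0$ and $F(t)=\pi_0t+\pi_1\Pb(\Pb^{-1}(t)-\mu)$. Each of the following classes contains a strictly stationary sequence of p-values with marginal $F$ such that $\liminf_n\PP(\pih\le1-c)>0$ for some $c>0$:
\begin{enumerate}[label=(\roman*)]
\item ergodic sequences;
\item pairwise independent sequences;
\item sequences with a Gaussian copula and $\rb_n\to1/k$, for any given integer $k\ge2$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}
For (iii), draw $k$ independent p-values from $F$ and repeat them periodically. Let $P^*$ be the second smallest of the $k$ values. The slopes increase along tied p-values, and for large $n$ they decrease at the first jump, by \eqref{stop}. Hence $\pih\to\min\{1,(1-1/k)/(1-P^*)\}$ almost surely. The limit is below $1$ when $P^*<1/k$, which has positive probability.

For (i) and (ii), let $U$ be uniform on $[0,1)$, let $U_i$ be the fractional part of $U+i\omega$, and put $P_i=F^{-1}(U_i)$. We use two standard choices. With $\omega=(\sqrt5-1)/2$ the sequence is ergodic. With $\omega$ uniform on $[0,1)$ and independent of $U$, it is pairwise independent. In both cases it is stationary, and the empirical distribution function of the $U_i$ converges uniformly, in probability, to the uniform one.

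The density $f=F'$ decreases strictly from $\infty$ to $\pi_0$. So $\psi(t)=(1-F(t))/(1-t)$ decreases strictly from $1$ to $\pi_0$. Fix $\kappa\in(1,1/\pi_0)$, then $t_1<1$ with $\kappa\psi(t_1)<1$, and $\eps\in(0,1/3)$ with $2\eps<1-1/\kappa$.

Let $q$ be the least positive integer with $\dist(q\omega,\mathbb{Z})\le1/n$. By Dirichlet's theorem, $q\le n$. In case (i), $\dist(q\omega,\mathbb{Z})\ge1/(3q)$, so $q>\eps n$. In case (ii), a union bound gives $\PP(q\le\eps n)\le2\eps$. By minimality, $q$ is coprime to the integer nearest to $q\omega$. Thus $U_1,\dots,U_q$ lie within $1/n$ of $q$ equally spaced points on the circle. If $q>\eps n$, all circular spacings of $U_1,\dots,U_n$ are therefore at most $A/n$, where $A=2+1/\eps$.

Choose $t_0\in(0,1/2)$ with $f\ge2A$ on $(0,t_0]$. If $q>\eps n$, consecutive p-values in $[0,t_0]$ differ by at most $1/(2n)$, and $P_{(n)}>t_0$ for large $n$. By \eqref{stop}, $P_{(j)}>t_0$.

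Put $M_n(u)=\#\{i\le n:U_i\ge1-u\}/(nu)$. Then
\[
\pih\le\frac1n+M_n\big(1-F(P_{(j)})\big)\,\psi(P_{(j)}).
\]
If $t_0<P_{(j)}\le t_1$, the right side is at most $\psi(t_0)+o_P(1)$. For $P_{(j)}>t_1$, we use the one-sided maximal inequality of \citet{riesz}: for a probability measure $m$ on $\RR/\mathbb{Z}$, the set of $y$ with $\sup_{0<u\le1}m([y-u,y))/u>\kappa$ has measure at most $1/\kappa$. Given $\omega$, apply it to the empirical measure of $\omega,2\omega,\dots,n\omega$ at the uniform point $y=-U$. This gives $\PP(\sup_uM_n(u)>\kappa)\le1/\kappa$. So for any $c>0$ with $1-c>\max\{\psi(t_0),\kappa\psi(t_1)\}$,
\[
\liminf_n\PP(\pih\le1-c)\ge1-1/\kappa-2\eps>0 .\qedhere
\]
\end{proof}

\section{Remarks}
The adaptive procedure runs the step-up rule at level $\alpha/\pih$. Under the conditions of Theorem \ref{main}, this level tends to $\alpha$, so in the limit the procedure recovers none of the factor $\pi_0$. By \eqref{indep}, the gain disappears slowly enough to remain visible at practical sample sizes.

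The proof of Theorem 3.3 in \citet{das} treats $j$ as distribution-free. This is not so: the limit of $\PP(j>2)$, computed in Section 3.1 of the same paper, depends on the density of the p-values at zero. The statement of that theorem is correct, and it follows from Theorem \ref{main}(b).

We do not claim that the exponent $1/5$ in (G), or the summability condition in Theorem \ref{main}(b), is optimal. The exponent affects neither the condition $\rb_n\to0$ nor the leading term in Theorem \ref{rate}.

\section{Appendix}
Throughout the appendix, $\nu$ is the uniform probability measure on $D$.

\subsection{Proof of Theorem \ref{gap} under (G)}
We construct random weights $W_t\ge0$ of mean one which vanish unless $(t-w,t+w)$ is empty. After a truncation, we show that their average over $D$ is close to one in $L^2$.

The weights come from the following lemma. Its maximisation over signs is that of \citet{bang}, and its change of variables is the Bang map of \citet{bp26}, applied here to Gaussian measure. We set $\sign(0)=1$.

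\begin{lemma}\label{banglemma}
Let $v_1,\dots,v_N$ be unit vectors in $\RR^d$, let $a_1,\dots,a_N\in\RR$ and let $w>0$. For $z\in\RR^d$, put $\eps_i(z)=\sign(\langle v_i,z\rangle-a_i)$ and $u(z)=w\sum_i\eps_i(z)v_i$. Let $\mathcal{C}$ be the set of $z$ such that
\begin{equation}\label{contact}
w\Big\|\sum_{i\in B}\eps_i(z)v_i\Big\|^2\le\sum_{i\in B}|\langle v_i,z\rangle-a_i|\qquad\text{for all }B\subseteq\{1,\dots,N\},
\end{equation}
and let $W(z)=\one_{\mathcal{C}}(z)\exp\{\langle z,u(z)\rangle-\|u(z)\|^2/2\}$. Then $|\langle v_i,z\rangle-a_i|\ge w$ for all $z\in\mathcal{C}$ and all $i$. Moreover, for $Z\sim N(0,I_d)$ and every Borel function $f\ge0$,
\begin{equation}\label{change}
\EE\big[W(Z)f(Z-u(Z))\big]=\EE f(Z).
\end{equation}
In particular, $\EE W(Z)=1$.
\end{lemma}

\begin{proof}
The first claim is \eqref{contact} with $B=\{i\}$. For $\eps\in\{-1,1\}^N$, put
\[
u_\eps=w\sum_i\eps_iv_i,\qquad\Psi_\eps(y)=\tfrac12\|y+u_\eps\|^2-w\sum_i\eps_ia_i,\qquad Q_\eps=\{y:\Psi_\eps(y)=\max_{\eps'}\Psi_{\eps'}(y)\}.
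\]
Let $\eps^B$ be obtained from $\eps$ by reversing the signs in $B$. With $z=y+u_\eps$,
\[
\Psi_{\eps^B}(y)-\Psi_\eps(y)=2w\Big(w\Big\|\sum_{i\in B}\eps_iv_i\Big\|^2-\sum_{i\in B}\eps_i(\langle v_i,z\rangle-a_i)\Big).
\]
Now $y\in Q_\eps$ if and only if this is nonpositive for every $B$. In that case the singletons force $\eps=\eps(z)$. Hence
\[
Q_\eps+u_\eps=\{z\in\mathcal{C}:\eps(z)=\eps\},
\]
and these translates partition $\mathcal{C}$.

The sets $Q_\eps$ cover $\RR^d$. If $Q_\eps$ meets $Q_{\eps'}$ with $\eps\ne\eps'$, then $u_\eps\ne u_{\eps'}$, because the translates are disjoint. So $\Psi_\eps-\Psi_{\eps'}$ is a nonconstant affine function, and $Q_\eps\cap Q_{\eps'}$ lies in a hyperplane. Finally, the density $\gamma$ of $Z$ satisfies $\gamma(z)e^{\langle z,u\rangle-\|u\|^2/2}=\gamma(z-u)$. The left side of \eqref{change} is therefore $\sum_\eps\int_{Q_\eps}f(y)\gamma(y)\,dy=\EE f(Z)$.
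\end{proof}

Write $Y_i=\langle v_i,Z\rangle$ with $Z\sim N(0,I_n)$ and $\langle v_i,v_k\rangle=\rho_{ik}$. Put $\tau=\rb_n^{\,1/5}\le1$ and $h=K\rb_n^{\,1/2}$. For $t\in D$, apply the lemma with $a_i=t-\theta_i$. Denote the resulting set by $\mathcal{C}_t$, and the signs, shift and weight at $Z$ by $\eps_i^t$, $u_t$ and $W_t$. Then $\|u_t\|^2\le w^2\sum_{i,k}|\rho_{ik}|=h^2$. Define
\[
\Lambda_t=\langle Z,u_t\rangle,\qquad\widetilde W_t=W_t\one\{\Lambda_t\le\lambda+1\}\le e^{\lambda+1},\qquad V=\int\widetilde W_t\,d\nu(t).
\]
If the intervals $(X_i-w,X_i+w)$ cover $D$, then $V=0$. So it suffices to bound $\EE(V-1)^2$.

\medskip
\textbf{Step 1: the first moment.} Let $y=Z-u_t$ and $y_i=\langle v_i,y\rangle$. Since $|y_i-Y_i|\le h$, we have $\eps_i^t=\sign(y_i-a_i)$ unless $|y_i-a_i|\le h$. Therefore
\[
\Lambda_t=\|u_t\|^2+w\sum_i\eps_i^ty_i\le h^2+w\sum_iy_i\sign(y_i-a_i)+2w\sum_i|y_i|\one\{|y_i-a_i|\le h\}.
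\]
By \eqref{change}, $y$ is a standard normal vector under the probability measure $W_t\,d\PP$. Under this measure, the middle term on the right has mean $2w\sum_i\phi(a_i)\le\lambda$, and its variance is at most $h^2$ by Gebelein's inequality. The last term has mean at most $Kh$, because $\sup_x|x|\phi(x)<1/4$. Thus
\[
\EE[W_t(\Lambda_t-\lambda)_+]\le h^2+h+Kh\le3K^2\tau .
\]
Markov's inequality under the same measure gives $\EE\widetilde W_t\ge1-3K^2\tau$, and hence
\begin{equation}\label{first}
\EE V\ge1-3K^2\tau .
\end{equation}

\textbf{Step 2: most pairs of locations interact weakly.} Put $A=1/(\ell\tau)$ and $\beta=\tau^4/\ell^2$. For a fixed realisation of $X$, call $(s,t)\in D^2$ \emph{good} if, for all $r>0$,
\begin{gather}
\#\{i:|X_i-s|\le r\}\le Anr,\qquad\#\{k:|X_k-t|\le r\}\le Anr,\label{good1}\\
\sum_{i,k}|\rho_{ik}|\,\one\{|X_i-s|\le r,\ |X_k-t|\le r\}\le\beta n^2r^2.\label{good2}
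\end{gather}
We use the Hardy--Littlewood maximal inequality for cubes. For a finite measure $m$ on $\RR^d$ and $c>0$, the set of $x$ such that $m(x+[-r,r]^d)>cr^d$ for some $r>0$ has Lebesgue measure at most $6^dm(\RR^d)/c$. Apply it to the empirical measure of the $X_i$, and to the measure on $\RR^2$ that puts mass $|\rho_{ik}|/n^2$ at $(X_i,X_k)$. The latter has total mass $\rb_n=\tau^5$. So for every realisation,
\begin{equation}\label{bad}
(\nu\otimes\nu)\{(s,t)\text{ is not good}\}\le\frac{12}{A\ell}+\frac{36\tau^5}{\beta\ell^2}=48\tau .
\end{equation}

Let $(s,t)$ be good. For arbitrary $B,B'\subseteq\{1,\dots,n\}$, define $H$ by
\[
nH=\sum_{i\in B}|X_i-s|+\sum_{k\in B'}|X_k-t| .
\]
We claim that
\begin{equation}\label{cross}
2w\sum_{i\in B,\,k\in B'}|\rho_{ik}|\le\eta\,nH,\qquad\text{where }\eta=6K\tau/\ell .
\end{equation}
By \eqref{good1}, the $p$-th nearest statistic to $s$ is at distance at least $p/(An)$ from it. Summing over $p\le|B|$ gives $|B|\le n\sqrt{2AH}$, and the same bound holds for $|B'|$. In particular, \eqref{cross} is trivial if $H=0$.

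For any $r>0$, the number of $i\in B$ with $|X_i-s|>r$ plus the number of $k\in B'$ with $|X_k-t|>r$ is at most $nH/r$. Use $|\rho_{ik}|\le1$ for the pairs involving such an index, and \eqref{good2} for the remaining pairs. This gives
\[
\sum_{i\in B,\,k\in B'}|\rho_{ik}|\le n^2\Big(\beta r^2+\frac{H\sqrt{2AH}}{r}\Big).
\]
For $r=\sqrt H\,(\sqrt{2A}/\beta)^{1/3}$, the right side equals $2(2A\beta)^{1/3}n^2H\le3\tau n^2H/\ell$. This proves \eqref{cross}.

\medskip
\textbf{Step 3: the second moment.} For $s,t\in D$, apply Lemma \ref{banglemma} to the $2n$ vectors $v_1,\dots,v_n,v_1,\dots,v_n$. Use the centres $s-\theta_i$ for the first copy, the centres $t-\theta_i$ for the second, and $w/(1+\eta)$ in place of $w$. Call the resulting set $\mathcal{C}_{s,t}$, and the weight at $Z$ $W_{s,t}$. The shift at $Z$ is $(u_s+u_t)/(1+\eta)$, and $\EE W_{s,t}=1$.

Suppose that $(s,t)$ is good and $\widetilde W_s\widetilde W_t>0$, so that $Z\in\mathcal{C}_s\cap\mathcal{C}_t$. Expanding the square and using \eqref{contact} and \eqref{cross}, we get for all $B$ and $B'$
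\[
w\Big\|\sum_{i\in B}\eps_i^sv_i+\sum_{k\in B'}\eps_k^tv_k\Big\|^2\le(1+\eta)\Big(\sum_{i\in B}|X_i-s|+\sum_{k\in B'}|X_k-t|\Big).
\]
This says that $Z\in\mathcal{C}_{s,t}$. Since $\Lambda_s+\Lambda_t\le2\lambda+2\le4K$ and $\|u_s+u_t\|\le2h$,
\[
W_{s,t}\ge\exp\Big\{\frac{\Lambda_s+\Lambda_t}{1+\eta}-2h^2\Big\}\ge\widetilde W_s\widetilde W_t\,e^{-4K\eta-2h^2}.
\]
Now use $1-e^{-x}\le x$ and $\widetilde W_s\widetilde W_t\le e^{2\lambda+2}$. For every pair $(s,t)$ and every realisation, we obtain
\[
\widetilde W_s\widetilde W_t\le W_{s,t}+e^{2\lambda+2}\big(4K\eta+2h^2+\one\{(s,t)\text{ is not good}\}\big).
\]
Integrating with respect to $\nu\otimes\nu\otimes\PP$ and using \eqref{bad},
\[
\EE V^2\le1+e^{2\lambda+2}\big(24K^2/\ell+2K^2+48\big)\tau\le1+74\,e^{2\lambda+2}K^2\tau/\ell .
\]
Together with \eqref{first}, this gives
\[
\PP(V=0)\le\EE(V-1)^2\le(74e^2+6)K^2e^{2\lambda}\tau/\ell\le600\,K^2\ell^{-2}e^{2\lambda}\delta_n .
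\]
This proves the theorem under (G). \qed

\subsection{Proof of Theorem \ref{gap} under (M)}
We use Bernstein's blocking method, as is customary for extremes of mixing sequences \citep{loynes}. Averaging over $t$ removes the need for any assumption on the joint law within a block.

Write $\delta=\delta_n$ and $\alpha=\alpha_n(m)$, with $m$ as in (M). We may assume that $\delta\le1/(4K^2)$, since otherwise the bound exceeds one. Put $k=\lceil1/\delta\rceil$, so that $4K^2\le k\le\min(2/\delta,n)$. Split the indices into $k$ consecutive blocks of size at most $2n/k$. Delete the last $m$ indices of each block, or the whole block if it is shorter. By repeated use of the definition of $\alpha$, events $E_1,\dots,E_k$ determined by the respective trimmed blocks satisfy
\begin{equation}\label{blocks}
\Big|\PP\Big(\bigcap_lE_l\Big)-\prod_l\PP(E_l)\Big|\le k\alpha .
\end{equation}

For $t\in D$, let $I_t$ be the indicator that $(t-w,t+w)$ contains no $X_i$. Let $A_l(t)$ be the event that this interval contains a statistic of the $l$-th trimmed block, and put $q_l(t)=\PP(A_l(t))$. Each $X_i$ falls in the interval with probability at most $\lambda/n\le K/n$. So $q_l(t)\le2K/k\le1/2$ and $\sum_lq_l(t)\le\lambda$. Since $1-q\ge e^{-q-q^2}$ on $[0,1/2]$,
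\[
\Pi(t):=\prod_l(1-q_l(t))\ge e^{-\lambda-4K^2/k}\ge e^{-\lambda-1}.
\]
By \eqref{blocks} and a union bound over the deleted indices,
\[
\EE I_t\ge\Pi(t)-k\alpha-Kkm/n\ge\Pi(t)-2K\delta .
\]

Next, $\PP(A_l(s)^c\cap A_l(t)^c)\le(1-q_l(s))(1-q_l(t))+\PP(A_l(s)\cap A_l(t))$. For numbers in $[0,1]$ we have $\prod x_l-\prod y_l\le\sum(x_l-y_l)_+$. So \eqref{blocks} gives
\[
\EE[I_sI_t]\le\Pi(s)\Pi(t)+\sum_l\PP(A_l(s)\cap A_l(t))+2\delta .
\]
For every realisation, the set of $t$ for which $A_l(t)$ occurs has $\nu$-measure at most $(2n/k)(2w)/\ell=4K/(k\ell)$. Hence the integral of the sum above with respect to $\nu\otimes\nu$ is at most $16K^2/(k\ell^2)\le16K^2\delta/\ell^2$.

Put $V=\int I_t\,d\nu(t)$ and $v=\int\Pi\,d\nu\in[e^{-\lambda-1},1]$. The two moment bounds give
\[
\EE(V-v)^2\le16K^2\delta/\ell^2+2\delta+4K\delta\le22K^2\delta/\ell^2 .
\]
If the intervals cover $D$, then $V=0$. This has probability at most $v^{-2}\EE(V-v)^2\le22e^2K^2\ell^{-2}e^{2\lambda}\delta$, which completes the proof. \qed

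\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{as15}
Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem[Bakaev and Polyanskii(2026)]{bp26}
Bakaev, E. and Polyanskii, A. (2026). Optimal partial plank coverings. arXiv:2607.27483.

\bibitem[Bang(1951)]{bang}
Bang, T. (1951). A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.} 2, 990--993.

\bibitem[Benjamini and Hochberg(1995)]{bh95}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem[Benjamini and Hochberg(2000)]{bh00}
Benjamini, Y. and Hochberg, Y. (2000). On the adaptive control of the false discovery rate in multiple testing with independent statistics. \emph{J. Educ. Behav. Statist.} 25, 60--83.

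\bibitem[Das(2024)]{das}
Das, N. (2024). Estimation of proportion of null hypotheses under dependence. arXiv:2409.04100.

\bibitem[Devroye(1981)]{devroye}
Devroye, L. (1981). Laws of the iterated logarithm for order statistics of uniform spacings. \emph{Ann. Probab.} 9, 860--867.

\bibitem[Gebelein(1941)]{gebelein}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem[Hochberg and Benjamini(1990)]{hb90}
Hochberg, Y. and Benjamini, Y. (1990). More powerful procedures for multiple significance testing. \emph{Stat. Med.} 9, 811--818.

\bibitem[Liang and Nettleton(2012)]{ln12}
Liang, K. and Nettleton, D. (2012). Adaptive and dynamic adaptive procedures for false discovery rate control and estimation. \emph{J. Roy. Statist. Soc. B} 74, 163--182.

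\bibitem[Loynes(1965)]{loynes}
Loynes, R. M. (1965). Extreme values in uniformly mixing stationary stochastic processes. \emph{Ann. Math. Statist.} 36, 993--999.

\bibitem[Patra and Sen(2016)]{ps16}
Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. \emph{J. Roy. Statist. Soc. B} 78, 869--893.

\bibitem[Pyke(1965)]{pyke}
Pyke, R. (1965). Spacings. \emph{J. Roy. Statist. Soc. B} 27, 395--436.

\bibitem[Riesz(1932)]{riesz}
Riesz, F. (1932). Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. \emph{J. London Math. Soc.} 7, 10--13.

\bibitem[Schweder and Spj{\o}tvoll(1982)]{ss82}
Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. \emph{Biometrika} 69, 493--502.

\bibitem[Storey(2002)]{storey}
Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. Roy. Statist. Soc. B} 64, 479--498.

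\end{thebibliography}

\end{document}
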